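# Fully Adaptive Regret Minimization in Heavy-Tailed Bandits with Risk-Taking Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In heavy-tailed bandits, a learner that does not know the moment order $1+\epsilon$ and the moment bound $u$ loses a polynomial factor in regret. Known remedies assume that the tail of the optimal arm has a favorable shape. We show that the self-interest of the arms can replace this assumption. In our model, each arm has a base reward distribution in a class defined by arbitrary convex tail constraints. It wants to be pulled, and it may add independent zero-mean noise from the same class. We give one algorithm, whose only inputs are the number of arms $K$ and the horizon $T\ge K\ln T$, and bound its regret at every equilibrium for all such classes. For moment classes the bound is $O(u^{\frac1{1+\epsilon}}(K\ln T)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}+1)$, the rate of `Robust UCB` with known parameters. For any class shared by the arms, the leading term is within a factor $O(\sqrt{\ln T})$ of a lower bound for learners that know the class. The guarantee extends to approximate equilibria, which exist for every finitely supported prior. Finally, if the arms can send arbitrary messages before play but cannot add noise, the polynomial loss remains.

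## 1 Introduction

In the stochastic *multi-armed bandit* problem (Lattimore and Szepesvári, 2020), a learner pulls one of $K$ arms in each of $T$ rounds. If arm $i$ has mean reward $\mu_i$ and $i_t$ is the arm pulled in round $t$, the expected regret is

$$R_T=\mathbb E\Big[\sum_{t=1}^T\big(\max_j\mu_j-\mu_{i_t}\big)\Big].\tag{1}$$

The *heavy-tailed* model of Bubeck et al. (2013) requires only that

$$\mathbb E|X|^{1+\epsilon}\le u\tag{2}$$

for the reward $X$ of every arm, with $\epsilon\in(0,1]$. When $\epsilon$ and $u$ are known, the minimax regret is $u^{\frac1{1+\epsilon}}K^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}$ up to logarithmic factors.

Genalti et al. (2023, 2024) proved that this rate cannot be attained without knowing the parameters. An arm that looks poor may owe its mean to rare large rewards, and the learner cannot tell how long to wait for them. Genalti and Metelli (2026) showed that, for unknown $u$, the best exponent of $T$ is $\frac{1+\epsilon}{1+2\epsilon}$. With finite variance this gives $T^{2/3}$ in place of $\sqrt T$.

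Positive results therefore restrict the distributions. The `AdaR-UCB` algorithm of Genalti et al. (2023) recovers the known-parameter rate, up to logarithms, when the optimal arm is *truncated non-positive*:

$$\mathbb E[X\mathbb 1\{|X|>M\}]\le0\quad\text{for all }M\ge0.\tag{3}$$

This condition originates in Huang et al. (2022) and is also used by Chen et al. (2025). Answering a question of Genalti and Metelli (2025), Do and Nguyen (2026) characterized the optimal-arm distributions that permit the known-parameter gap-dependent rates. Their condition, *visibility*, requires the upper tail to be reflected in the spread of typical observations.

These results take the distributions as given. In finance, a main motivation for the model, they are partly chosen. A fund manager who wants to be selected cannot raise the expected return at will, but can take more risk (Chevalier and Ellison, 1997). This is usually regarded as an obstacle to evaluation (Foster and Young, 2010). However, the exploration bonus of `AdaR-UCB` grows with the observed spread of the rewards, so an arm with a hidden upper tail could obtain the exploration it needs by adding noise. This leads to our question:

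> *Can a learner that knows nothing about the tails induce self-interested arms to reveal them, and thereby perform as well as a learner that knows them?*

The answer is yes, up to a logarithmic factor, provided that each arm can add zero-mean noise from a class that contains its own base distribution. We prove the following.

- **Adaptivity at every equilibrium** (Theorem 4). The algorithm `Track-Record UCB` attains the known-class rate, up to a factor $O(\sqrt{\ln T})$ and an additive constant. It needs no sign, symmetry or visibility condition. It covers (2) and every other class defined by convex tail constraints, and the upper bound allows different classes for different arms.
- **Existence and robustness** (Theorems 6 and 7). Approximate equilibria exist for finitely supported priors. The rate persists if arms vary their noise with their own history, in which case they need not know their base distributions.
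- **Two lower bounds** (Theorems 2 and 3). For a suitable prior with private information, even the best equilibrium of an algorithm that knows the class improves on our rate by at most the logarithmic factor. If arms can only send messages before play, the exponent $\frac{1+\epsilon}{1+2\epsilon}$ is unavoidable.

Earlier work on strategic arms lets them change their mean rewards, by withholding rewards (Braverman et al., 2019), subsidizing them (Feng et al., 2020) or exerting effort (Esmaeili et al., 2023). Our arms cannot change their means. Fair gambles in contests were studied by Seel and Strack (2013). The contrast between evidence and mere claims goes back to Grossman (1981) and Milgrom (1981). Kveton et al. (2019) obtain optimism by adding noise, but there the learner adds it and knows the scale of the rewards.

## 2 Setting

Throughout, $T\ge K\ge2$ and $T\ge3$. The letter $C$ denotes universal constants that may change from line to line.

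**Risk classes.** Let $\Phi$ be any family of nondecreasing convex functions $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$. Let $\mathcal G$ be the set of laws of real random variables $X$ with

$$\mathbb E\,\varphi(|X|)\le1\quad\text{for all }\varphi\in\Phi.$$

We also write $X\in\mathcal G$. We call $\mathcal G$ a *risk class* if $\sigma:=\sup_{X\in\mathcal G}\mathbb E|X|$ is positive and finite. Examples include (2), sub-Gaussian tails and bounded support. For real $n\ge1$, define

$$M(n)=\sup\Big\{M>0:\ \mathbb E\min\{X^2/M^2,1\}\ge\tfrac1n\text{ for some }X\in\mathcal G\Big\},\qquad\omega(n)=\frac{M(n)}n.\tag{4}$$

Thus $M(n)$ is the largest value over the class of the self-tuned threshold of Wang et al. (2021) and Genalti et al. (2023). The function $\omega$ acts as a modulus of continuity in the sense of Donoho and Liu (1991).

**Lemma 1 (Properties of the threshold).** *For every risk class and all $n,\lambda\ge1$:*

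*(a) $M(1)=\sigma$ and $\omega(n)\le\sigma$.*

*(b) For $X\in\mathcal G$ and $M=M(n)$, we have $\mathbb E[X^2\mathbb 1\{|X|\le M\}]\le M^2/n$ and $\mathbb E[|X|\mathbb 1\{|X|>M\}]\le M/n$.*

*(c) $\sqrt\lambda\,M(n)\le M(\lambda n)\le2\lambda M(n)$.*

*(d) For the class (2), $M(n)=(un)^{1/(1+\epsilon)}$.*

**Risk-taking arms.** Arm $i$ has a risk class $\mathcal G_i$ and a *base law* $P_i\in\mathcal G_i$ with mean $\mu_i$. A *gamble* for arm $i$ is a zero-mean law in $\mathcal G_i$. Before play, the arm chooses a gamble $\gamma_i$. Its rewards are then i.i.d. copies of

$$Y=X+\xi,\qquad X\sim P_i\ \text{ and }\ \xi\sim\gamma_i\ \text{ independent}.$$

The arm can neither change its mean nor hedge its base reward. It is *passive* if $\gamma_i=\delta_0$.

The learner faces an ordinary stochastic bandit. It knows $K$ and $T$ and observes only the rewards $Y$ of the arms it pulls. When the classes differ, $M$, $\omega$ and $\sigma$ denote the maxima of the corresponding quantities over the arms.

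**Equilibria.** The learner commits to an algorithm, and arm $i$ wants to maximize the expectation of its number of pulls $N_i$. A *scenario* is a joint distribution of the pairs $(P_i,\gamma_i)_{i\le K}$, which are drawn once before play. Laws carry the weak topology. The expectation in (1) includes this draw, so deterministic base laws give the usual regret on a fixed instance.

Arm $i$ is *$\eta$-rational* if replacing $\gamma_i$ by any gamble that is a measurable function of $(P_i,\gamma_i)$ increases $\mathbb E N_i$ by at most $\eta$. A scenario is an *$\eta$-equilibrium* if every arm is $\eta$-rational.

This is an approximate Bayes correlated equilibrium (Bergemann and Morris, 2016). It includes pure and mixed Nash equilibria for a fixed instance. It also includes Bayes–Nash equilibria for any prior, as long as each arm knows its own base law.

## 3 Lower Bounds on the Regret with Self-Interested Arms

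We first identify the rate to aim for.

**Theorem 2 (Lower Bound, Known Class).** *Let all arms share a risk class $\mathcal G$. There are $P^0,P^1\in\mathcal G$ with the following property. Consider any algorithm and any scenario in which the pairs $(P_i,\gamma_i)$ are independent across arms, with $P_i=P^1$ with probability $1/K$ and $P_i=P^0$ otherwise. If the arms are passive, or if the scenario is an $\eta$-equilibrium with $\eta\le T/(20K)$, then*

$$R_T\ge\frac1{500}\,T\,\omega(T/K).\tag{5}$$

The algorithm here may know both the class and the prior. For (2), the bound has the order of the lower bound of Bubeck et al. (2013).

One might hope to adapt by asking the arms for $u$. The next result rules this out. In the *message game*, the arms cannot gamble. They know the instance and $u$, and each sends the learner an arbitrary message before play, randomizing independently. Payoffs are again the expected numbers of pulls.

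**Theorem 3 (Lower Bound, Messages Instead of Gambles).** *Let $K=2$ and $\epsilon\in(0,1]$, and consider an algorithm that is not given $u$. Suppose that, for every $u$ and every instance satisfying (2), the message game has an $\eta$-Nash equilibrium with $\eta\le1$ and $R_T\le u^{\frac1{1+\epsilon}}F$. Then*

$$F\ge(T/8)^{\frac{1+\epsilon}{1+2\epsilon}}-2.\tag{6}$$

This is the exponent that Genalti and Metelli (2026) obtain for passive arms. The proof combines the rare-reward construction of Hadiji and Stoltz (2023) and Genalti et al. (2023) with an imitation argument. Any arm can claim to have a heavy tail. In contrast, only an arm with a large risk class can produce large noise.

## 4 A Fully Adaptive Approach for Risk-Taking Arms

### 4.1 The Equilibrium Assumption

We replace (3) by a condition on behavior.

**Assumption 1 (Self-Interest).** *The scenario is an $\eta$-equilibrium for the learner's algorithm.*

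We will see that an arm can always choose a gamble that keeps a data-driven confidence bound above its mean. The difficulty is that it may prefer not to. It has a single risk budget for all sample sizes. It might accept a constant probability of being abandoned early in exchange for a later advantage over a close competitor. Such a trade can benefit the arm and still cause linear regret. Our algorithm is designed to remove the later advantage.

### 4.2 A Fully Adaptive Algorithm: `Track-Record UCB`

Let $m=3\lceil54\ln T\rceil$ and $n_r=100\cdot2^{r-1}$. Let $H$ be the smallest positive integer with $n_H\ge T/(Km)$. For $1\le r\le H$, put

$$w_r=\frac1{(H-r+1)(H-r+2)},\qquad A_r=\frac{60000}{w_r}.$$

Note that $\sum_rw_r\le1$ and that $A_r$ decreases with $r$. The pulls of each arm are divided into *stages*. Stage $r\le H$ consists of $m$ consecutive *blocks* of $n_r$ pulls.

---

**Algorithm 1: `Track-Record UCB` (`TR-UCB`)**

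1. Give every arm the index $+\infty$ and an independent offset, uniform on $[0,1/T]$.
2. In each round, pull the arm with the largest sum of index and offset. Break ties by arm number.
3. When an arm completes stage $r\le H$, update its index as follows.
   - For each block $Y_1,\dots,Y_{n_r}$ of the stage, compute the mean $\bar Y$, the spread $D=\frac1{n_r}\big(\sum_kY_k^2\big)^{1/2}$ and the *score* $Z=\bar Y+A_rD$.
   - Let $\hat\mu_r$ be a median of the $m$ block means. Let $L_r$ be the $(m/3)$-th smallest score and $U_r$ the $(m/3)$-th largest score.
   - Set the index to $I_r=\min_{s\le r}B_s$, where

$$B_r=U_r+A_r\Big(\min_{s\le r}L_s-\hat\mu_r\Big)^+.\tag{7}$$

4. After stage $H$, the index of the arm no longer changes.

---

The term $U_r$ is a data-driven upper confidence bound. We call the second term of (7) the *premium*. An arm earns it only if all its past values $L_s$ exceed the current median-of-means estimate $\hat\mu_r$. An arm whose early bounds turn out to have been too low therefore loses it.

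**Theorem 4 (Upper Bound on Regret for `TR-UCB`).** *Let $T\ge K\ln T$. For all risk classes $\mathcal G_1,\dots,\mathcal G_K$ and every scenario satisfying Assumption 1,*

$$R_T\le C\,T\,\omega\Big(\frac T{K\ln T}\Big)+100K\sigma\eta+1.\tag{8}$$

*Assumption 1 can be weakened in two cases.*

*(a) If the base laws are deterministic, it suffices that one optimal arm is $\eta$-rational. The second term then becomes $100\sigma\eta$.*

*(b) If, almost surely, the reward law of an optimal arm satisfies (3), no rationality is needed and the second term disappears.*

By Lemma 1(c), the first term of (8) is at most $C\sqrt{\ln T}\;T\omega(T/K)$, which should be compared with (5). The same lemma gives $T\omega(T/(K\ln T))\ge\sigma\sqrt{KT}$, so the second term is absorbed whenever $\eta\le\sqrt{T/K}$. Lemma 1(d) then yields the following.

**Corollary 5 (Unknown $\epsilon$ and $u$).** *Let every arm have the class (2), and let $T\ge K\ln T$. At every $\eta$-equilibrium with $\eta\le\sqrt{T/K}$, the regret of `TR-UCB` satisfies*

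$$R_T\le C\,u^{\frac1{1+\epsilon}}(K\ln T)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}+1.$$

The constant does not depend on $\epsilon$ or $u$. It is large, and we have not tried to optimize it. By Theorem 4(b), the same bound holds for passive arms under (3), so `TR-UCB` retains the worst-case rate of `AdaR-UCB`. The impossibility results for passive arms still apply. Theorem 4(a) says that whenever the regret on an instance is much too large, the optimal arm has a profitable deviation.

The guarantee is not vacuous.

**Theorem 6 (Existence of Equilibria).** *Fix any risk classes, any finitely supported distribution of $(P_1,\dots,P_K)$ and any $\eta>0$. Then `TR-UCB` has an $\eta$-equilibrium in which each arm randomizes independently, as a function of its own base law.*

The result also does not depend on the arms committing to one gamble. A *dynamic strategy* chooses a gamble before each pull of the arm, using private randomness and the arm's own past base rewards and noises. It does not observe the round number or the other arms. A scenario is now a joint distribution of base laws and dynamic strategies.

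**Theorem 7 (Dynamic Gambles).** *Let $T\ge K\ln T$. Suppose that no arm gains more than $\eta$ expected pulls by applying a fixed transformation, not depending on any base law, to its dynamic strategy. Then, for all risk classes, `TR-UCB` satisfies*

$$R_T\le C\,T\,\omega\Big(\frac T{K\ln T}\Big)+200K\sigma\eta\log_2T+1.$$

### 4.3 Concentration Inequality for the Scores

In the next three lemmas we fix one arm, with base mean $\mu$, and write $\omega_r=\omega(n_r)$ for its own class. By Lemma 1(c),

$$\omega_r\le2\omega_s\quad\text{for }s\le r.\tag{9}$$

We draw the arm's whole reward sequence in advance. Its statistics are then defined for all stages, whether or not play reaches them.

**Lemma 8 (Concentration).** *Under any gamble or dynamic strategy, each block of stage $r$ satisfies $|\bar Y-\mu|+D\le100\omega_r$ with probability at least $0.9$, conditionally on the past. With probability at least $1-T^{-4}$, for all $r\le H$,*

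$$|\hat\mu_r-\mu|\le100\omega_r,\qquad\mu-100\omega_r\le L_r\le U_r\le\mu+100A_r\omega_r,\qquad B_r\le\mu+300A_r^2\omega_r.\tag{10}$$

This limits how far a suboptimal arm can inflate its index.

### 4.4 Choosing the Gamble

One gamble keeps the index above the mean at all stages.

**Lemma 9 (A Safe Gamble).** *There is a gamble $\gamma^\circ$, depending only on the class, $K$ and $T$, with the following property. For every base law in the class, with probability at least $1-T^{-4}$,*

$$I_r\ge\mu+100A_r\omega_r\quad\text{for all }r\le H.$$

The next lemma is the reason for the premium. If a gamble risks a low index at some scale, it cannot beat the safe gamble at finer scales.

**Lemma 10 (The Critical Stage).** *For every base law $P$ and gamble $\gamma$, there is a deterministic stage $\rho=\rho(P,\gamma)\le H$ with the following property. With probability at least $1-3T^{-4}$, the bounds (10) hold and*

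$$I_r\ge\mu-100\omega_\rho\ \text{ for all }r,\qquad I_r\le\mu+100A_r\omega_r\ \text{ for all }r>\rho.\tag{11}$$

If $\rho<H$, the gamble can gain only $O(mn_\rho)$ pulls over the safe one. A rational arm therefore concedes only $O(mn_\rho)$ pulls, in expectation, to competitors whose index is below its mean. Each such pull adds $O(\omega_\rho)$ to the regret beyond the usual cost of exploration. The product is $O(mM(n_\rho))$, which the learner can afford for every $\rho$.

## 5 Conclusions

For passive arms, adaptation to unknown heavy tails requires a condition on the shape of the distributions. We showed that a learner can do without such a condition when the arms compete for pulls and can add fair noise from their own risk classes. One algorithm is then nearly minimax optimal for all convex tail constraints, while messages alone leave the polynomial price in place.

Three questions remain open: whether the logarithmic factor is necessary, whether optimal gap-dependent bounds hold at equilibrium, and whether Theorem 7 extends to arms that observe one another.

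## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1

(a) Since $\min\{y^2,1\}\le|y|$, we have $M(n)\le n\sigma$. If $X\in\mathcal G$, the constant $\mathbb E|X|$ belongs to $\mathcal G$ by Jensen's inequality. Hence $M(1)\ge\sigma$.

(b) Apply the definition at $M'>M$ and let $M'\downarrow M$. This gives $\mathbb E\min\{X^2/M^2,1\}\le1/n$, which implies the first claim and $\mathbb P(|X|>M)\le1/n$.

Using auxiliary randomness, enlarge $\{|X|>M\}$ to an event $E$ of probability exactly $1/n$. Let $y=\mathbb E[|X|\mid E]$. By Jensen's inequality, $y\mathbb 1_E\in\mathcal G$, so (4) gives $y\le M$. Thus $\mathbb E[|X|\mathbb 1_E]\le M/n$.

(c) The lower bound follows from $\min\{y^2/\lambda,1\}\ge\min\{y^2,1\}/\lambda$. For the upper bound, let $M=M(n)$ and $M'>2\lambda M$. By (b), every $X\in\mathcal G$ satisfies

$$\mathbb E\min\{X^2/M'^2,1\}\le\frac{M^2}{nM'^2}+\frac M{nM'}<\frac1{\lambda n}.$$

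(d) The upper bound follows from $\min\{y^2,1\}\le|y|^{1+\epsilon}$. It is attained by the law with mass $1/n$ at $(un)^{1/(1+\epsilon)}$ and the remaining mass at $0$. □

### A.2 Proof of Theorem 2

**The two laws.** Let $n=T/K$. Choose $X\in\mathcal G$ and $M\ge M(n)/2$ with $\mathbb E\min\{X^2/M^2,1\}\ge1/n$. Put $V=c\min\{|X|/M,1\}$, where $c\le1$ is chosen so that $\mathbb EV^2=1/n$.

For $b\in\{0,1\}$, let $P^b$ be the law of $SMV$, where $S$ is a sign with $\mathbb P(S=1\mid V)=(1+bV/8)/2$. Both laws belong to $\mathcal G$, since $MV\le|X|$. Their means are $0$ and $\Delta=M/(8n)\ge\omega(n)/16$. Moreover,

$$\mathrm{KL}(P^0\|P^1)\le-\tfrac12\mathbb E\ln(1-V^2/64)\le\frac K{64T}.$$

Adding the same independent noise to both laws does not increase this divergence.

**Imitation.** Let $v_i^b=\mathbb E[N_i\mid P_i=P^b]$. Let $\tilde v_i$ be the expected number of pulls of arm $i$ when it has base law $P^0$ but draws its gamble as if it had $P^1$.

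A randomized deviation is an average of deterministic ones. At an $\eta$-equilibrium we therefore have $(1-1/K)(\tilde v_i-v_i^0)\le\eta$. For passive arms, $\tilde v_i=v_i^0$. In both cases,

$$\tilde v_i\le v_i^0+\frac T{10K}.$$

By independence across arms, the experiments defining $\tilde v_i$ and $v_i^1$ differ only in the base law of arm $i$. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) bounds the divergence between them by the expected number of pulls times the divergence per pull, that is, by $\tilde v_iK/(64T)$. Pinsker's inequality gives

$$v_i^1\le\tilde v_i+T\sqrt{\tilde v_iK/(128T)}.\tag{12}$$

**Conclusion.** Let $s_b=\frac1K\sum_iv_i^b$, so that $s_1+(K-1)s_0=T$. Suppose that $s_1\ge0.6T$. Then $s_0\le0.8T/K$, and the average of the $\tilde v_i$ is at most $0.9T/K$. Averaging (12) and using concavity gives

$$s_1\le0.45T+T\sqrt{0.9/128}<0.6T,$$

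a contradiction. Hence $s_1<0.6T$.

The expected number of pulls of arms with base law $P^1$ is $s_1$. Such an arm exists with probability at least $1-1/e$. Therefore $R_T\ge(0.4-1/e)\Delta T\ge T\omega(n)/500$. □

### A.3 Proof of Theorem 3

Put $Q=F+2\ge2$. If $Q>T/4$, then (6) holds. Assume that $Q\le T/4$, and let $p=1/(4Q)$.

**Base instance.** The arms are $\delta_0$ and $\delta_1$, and $u=1$. Let $(\alpha,\beta)$ be the equilibrium given by the hypothesis. Under it, $\mathbb EN_1\le F$.

**Alternative instance.** The arms are $(1-p)\delta_0+p\delta_{2/p}$ and $\delta_1$, and $u^{\frac1{1+\epsilon}}=2p^{-\frac\epsilon{1+\epsilon}}$. Arm 1 is optimal, with gap $1$. Let $(\alpha',\beta')$ be the equilibrium given by the hypothesis.

In the base instance, arm 1 could deviate to $\alpha'$. Hence $\mathbb EN_1\le F+1$ there under $(\alpha',\beta)$.

Couple the two instances under $(\alpha',\beta)$. The runs agree until the reward $2/p$ is observed, which has probability at most $p(F+1)\le1/4$. Thus $\mathbb EN_1\le F+1+T/4$ in the alternative instance under $(\alpha',\beta)$.

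In that instance, arm 2 could deviate from $\beta'$ to $\beta$, and $N_1+N_2=T$. So, under $(\alpha',\beta')$, we have $\mathbb EN_1\le Q+T/4\le T/2$. The regret is therefore at least $T/2$, and

$$T/2\le2(4Q)^{\frac\epsilon{1+\epsilon}}F\le4Q^{\frac{1+2\epsilon}{1+\epsilon}}.$$

This is (6). □

### A.4 Proof of Lemma 8

We repeatedly use the following consequence of the Azuma–Hoeffding inequality.

> **Counting bound.** Suppose an event holds in each block of a stage with conditional probability at least $q$. Then it holds in more than $(q-1/8)m$ blocks, except with probability $e^{-m/32}\le T^{-5}$.

Fix a block of length $n=n_r$ and let $M=M(n)$. Let $V_1,\dots,V_n$ be either its base rewards or its noises. Given the past, each $V_k$ has a law in the class. Split $V_k$ into the parts with $|V_k|\le M$ and $|V_k|>M$.

By Lemma 1(b), the sum of the conditionally centered small parts has $L^2$ norm at most $M$. The sum of the conditionally centered large parts has $L^1$ norm at most $2M$. The same split gives $\mathbb E(\sum_kV_k^2)^{1/2}\le2M$.

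Adding the contributions of base rewards and noises, we obtain $\mathbb E|\bar Y-\mu|\le6\omega_r$ and $\mathbb ED\le4\omega_r$, conditionally on the past. Markov's inequality gives the first claim.

Since $H\le T$, the counting bound shows that, with probability at least $1-T^{-4}$, more than $2m/3$ blocks of every stage satisfy $|\bar Y-\mu|+D\le100\omega_r$. This gives the bounds on $\hat\mu_r$, $L_r$ and $U_r$. Finally,

$$B_r-\mu\le100A_r\omega_r+A_r(100A_r+100)\omega_r\le300A_r^2\omega_r.\qquad\square$$

### A.5 Proof of Lemma 9

**Construction.** For each $r$, apply (4) at $n_r/100\ge1$ and attach an independent uniform sign. This gives a symmetric $\xi_r\in\mathcal G$ and a number $M_r'$ with

$$\mathbb E\min\{\xi_r^2/M_r'^2,1\}\ge\frac{100}{n_r},\qquad M_r'\ge\frac{M(n_r/100)}2\ge\frac{M(n_r)}{400}.$$

Take the $\xi_r$ independent, and let $\gamma^\circ$ be the law of $\xi=\sum_rw_r\xi_r$. It has mean zero. It belongs to $\mathcal G$ because $\varphi(|\xi|)\le\sum_rw_r\varphi(|\xi_r|)$ for every $\varphi\in\Phi$.

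**The spread is large.** In stage $r$, write a reward as $Y=V+w_r\xi_r$, with $V$ independent of $\xi_r$. Given $V$ and $|\xi_r|$, the sign attached to $\xi_r$ agrees with the sign of $V$ with probability $1/2$, where $0$ counts as positive. When the signs agree, $|Y|\ge w_r|\xi_r|$.

Sum $\min\{\xi_r^2/M_r'^2,1\}$ over the pulls of a block at which the signs agree. This is a sum of independent $[0,1]$-valued variables, with mean $\lambda\ge50$ and variance at most $\lambda$. By Chebyshev's inequality it is at least $25$, except with probability $4/\lambda\le0.08$. In that case,

$$D\ge\frac{5w_rM_r'}{n_r}\ge\frac{w_r\omega_r}{80}.\tag{13}$$

**The index.** Combine (13) with Lemma 8 and $A_rw_r=60000$. With probability at least $0.82$, a block satisfies both $|\bar Y-\mu|\le100\omega_r$ and $Z\ge\mu+600\omega_r$. By the counting bound, with probability at least $1-T^{-4}$, every stage has

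$$\hat\mu_r\le\mu+100\omega_r,\qquad U_r\ge L_r\ge\mu+600\omega_r.$$

By (9), $\min_{s\le r}L_s\ge\mu+300\omega_r$, so $B_r\ge\mu+200A_r\omega_r$. Since $A_s\omega_s\ge A_r\omega_r/2$ for $s\le r$, we conclude that $I_r\ge\mu+100A_r\omega_r$. □

### A.6 Proof of Lemma 10

The scores of stage $r$ are i.i.d. Let $z_r$ be the smallest median of their law. Lemma 8 gives $z_r\ge\mu-100\omega_r$.

Let $d=\max_r(\mu-z_r)$, attained at stage $s$. Define $\rho$ as the last stage with $100\omega_\rho\ge d$. Stage $s$ satisfies this inequality, so $\rho$ exists and $\rho\ge s$. Note that $\rho=H$ if $d\le0$.

Apply the counting bound with $q=1/2$ to the events $\{Z\le z_r\}$ and $\{Z\ge z_r\}$. Together with Lemma 8, this shows that with probability at least $1-3T^{-4}$, we have (10) and

$$L_r\le z_r\le U_r\quad\text{for all }r.$$

On this event, $B_r\ge U_r\ge\mu-d\ge\mu-100\omega_\rho$ for all $r$. This is the first part of (11).

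For $r>\rho$, we have $s\le r$ and

$$L_s\le\mu-d<\mu-100\omega_r\le\hat\mu_r.$$

The premium is therefore zero, and $I_r\le U_r\le\mu+100A_r\omega_r$. □

### A.7 Proof of Theorem 4

The *priority* of the $k$-th pull of an arm is its offset plus its index after $k-1$ pulls. Priorities depend only on the arm's own rewards and offset, and they are nonincreasing in $k$. The algorithm therefore merges $K$ sorted lists and makes the first $T$ pulls of the merged list. This view of index policies follows Weber (1992).

**Lemma 11 (Comparison).** *Fix the lists of all arms except $i$. Let $(a_k)$ and $(b_k)$ be two lists for arm $i$, giving it $N$ and $N'$ pulls. Suppose that $b_k\ge x$ for all $k$, and that $b_k\ge a_k$ for all $k>G$. Let $W_i(x)$ be the number of pulls of other arms made at priority below $x$ when arm $i$ has the list $(a_k)$. Then*

$$N'-N\ge W_i(x)-G.$$

*Proof.* Suppose that $W_i(x)>0$. Then all entries of the other lists with priority at least $x$ were pulled, and there are $T-N-W_i(x)$ of them. Under $(b_k)$, no entry of priority below $x$ is pulled. Hence $N'\ge N+W_i(x)$.

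Suppose that $W_i(x)=0$. The claim is immediate if $N\le G$. Otherwise $b_N\ge a_N$, so the $N$-th entry of arm $i$ comes no later in the merged list than before. Hence $N'\ge N$. □

**Preliminaries.** Let $\tau=T/(K\ln T)$. Lemma 1 gives $\omega(\tau)\ge\sigma/\sqrt\tau$. If $T<100Km$, then $\tau\le C$, and $R_T\le2\sigma T\le CT\omega(\tau)$.

We may therefore assume that $T\ge100Km$. Then $H\le\log_2T$ and $T/(Km)\le n_H\le2T/(Km)$. By Lemma 1(c),

$$KmM(n_H)\le2T\omega(n_H)\le CT\omega(\tau),\tag{14}$$

$$\sum_{r\le H}A_r^2M(n_r)\le M(n_H)\sum_{r\le H}A_r^2\,2^{-(H-r)/2}\le CM(n_H).\tag{15}$$

Write $\omega_{i,r}$ for the value of $\omega(n_r)$ in class $\mathcal G_i$, and let $\rho_i=\rho(P_i,\gamma_i)$. Let $i^*$ be an optimal arm and $\mu^*$ its mean. The event of Lemma 10 holds for all arms except with probability $3T^{-3}$. Its complement contributes at most $6\sigma/T^2\le CT\omega(\tau)$ to the regret.

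**Step 1: inflated indices.** Work on the event just described. First-stage pulls cost at most $200Km\sigma\le200KmM(n_H)$. For any later pull of an arm $j\ne i^*$, made at priority $p$, write

$$\mu^*-\mu_j=(p-\mu_j)+(\mu^*-p).$$

If arm $j$ has completed exactly $r$ stages, then (10) gives $p-\mu_j\le300A_r^2\omega(n_r)+1/T$. Each arm has at most $2mn_r$ such pulls for $r<H$, and there are at most $T$ such pulls in total for $r=H$. By (14) and (15),

$$\sum_{t=1}^T(\mu^*-\mu_{i_t})\le CT\omega(\tau)+1+\sum_{t:\,i_t\ne i^*}(\mu^*-p_t)^+,\tag{16}$$

where $p_t$ is the priority of the pull in round $t$. This step uses only (10).

**Step 2: deflated indices.** Every $p_t$ is at least the current priority of $i^*$, which is at least $\mu^*-100\omega_{i^*,\rho_{i^*}}$ by (11). The last sum in (16) is therefore at most

$$100\,\omega_{i^*,\rho_{i^*}}W_{i^*}(\mu^*)\le100T\omega(n_H)+100\sum_{i=1}^K\omega_{i,\rho_i}W_i(\mu_i)\mathbb 1\{\rho_i<H\}.\tag{17}$$

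**Step 3: incentives.** Let $g_i$ be the expected gain in pulls when arm $i$ switches to its safe gamble, conditionally on $(P_i,\gamma_i)$. Switching exactly when $g_i>0$ is an allowed deviation. Hence $\mathbb E[g_i^+]\le\eta$.

Condition on a pair $(P_i,\gamma_i)$ with $\rho_i<H$. Couple the original and the deviating runs by using the same offsets and the same reward sequences for all other arms. Except with probability $4T^{-4}$, the conclusion of Lemma 10 holds for the original list and that of Lemma 9 holds for the deviating list. Lemma 11 then applies with $x=\mu_i$ and

$$G=m(n_1+\dots+n_{\rho_i+1})\le4mn_{\rho_i}.$$

On the exceptional event, $N'-N\ge W_i(\mu_i)-T$. Therefore

$$\mathbb E[W_i(\mu_i)\mid P_i,\gamma_i]\le g_i+4mn_{\rho_i}+4T^{-3}\le g_i^++5mn_{\rho_i}.$$

Multiply by $\omega_{i,\rho_i}$, which is determined by $(P_i,\gamma_i)$ and is at most $\sigma$. Taking expectations gives

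$$\mathbb E\big[\omega_{i,\rho_i}W_i(\mu_i)\mathbb 1\{\rho_i<H\}\big]\le\sigma\eta+5mM(n_H).$$

Combining this with (14), (16) and (17) proves (8).

**Part (a).** With deterministic base laws, take $i^*$ to be the $\eta$-rational optimal arm. Only its term is needed in (17).

**Part (b).** Take $i^*$ to be an optimal arm whose reward $Y$ satisfies (3), and let $\mu$ be its mean. We show that $\mathbb P(Z\ge\mu)>1/2$ for a block of any length $n=n_r$. Then $d\le0$ in Appendix A.6, so $\rho_{i^*}=H$ and the sum in (17) is not needed.

Suppose first that $\mathbb P(Y\ne0)\le100/n$. With probability at least $0.9$, at most $1000$ observations are nonzero. The Cauchy–Schwarz inequality then gives $\bar Y\ge-32D$, so $Z\ge0$. Condition (3) at $M=0$ gives $\mu\le0$.

Otherwise, choose $M>0$ with $\mathbb E\min\{Y^2/M^2,1\}=100/n$. By (3), $\mathbb E[Y\mathbb 1\{|Y|\le M\}]\ge\mu$. By the inequalities of Chebyshev and Markov, the following hold together with probability at least $1-0.04-0.04-0.1$:

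$$\sum_k\min\{Y_k^2/M^2,1\}\ge50,\qquad\sum_kY_k\mathbb 1\{|Y_k|\le M\}\ge n\mu-50M,\qquad\#\{k:|Y_k|>M\}\le1000.$$

The first gives $nD\ge7M$. By the third, the observations with $|Y_k|>M$ sum to at least $-32nD$. Hence $\bar Y\ge\mu-40D$, and so $Z\ge\mu$. □

### A.8 Proof of Theorem 6

The indices are continuous functions of the finitely many rewards in stages $1,\dots,H$. For any fixed values of these rewards, the finite priorities of different arms are almost surely distinct, because of the offsets. By dominated convergence, the expectation of $N_i$ over the offsets is a bounded continuous function of the rewards. For fixed base laws, $\mathbb EN_i$ is therefore weakly continuous in the noise laws $(\gamma_1,\dots,\gamma_K)$.

Each set of gambles is tight, since $\mathbb E|\xi|\le\sigma$. Its closure is compact, so the payoffs are uniformly continuous on the product of the closures. There are finitely many profiles of base laws. We can thus choose finite sets of gambles $\Gamma_i$ such that every gamble of arm $i$ has a substitute in $\Gamma_i$ that changes its payoff by at most $\eta$, whatever the base laws and the other gambles.

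Consider the finite game in which arm $i$ chooses a map from its possible base laws to $\Gamma_i$. Every finite game has a mixed equilibrium (Nash, 1950). In the resulting scenario, given $P_i$, the gamble $\gamma_i$ is independent of the other arms' pairs. Conditioning a deviation on $\gamma_i$ therefore brings no advantage. No deviation into $\Gamma_i$ is profitable, so no deviation gains more than $\eta$. □

### A.9 Proof of Theorem 7

As in Appendix A.7, assume that $T\ge100Km$. Lemma 8 covers dynamic strategies, so (16) holds outside an event whose contribution to the regret is at most $CT\omega(\tau)$. It remains to bound the last sum in (16). Fix an arm and drop its subscript.

**The deviations.** For $1\le r<H$, consider the following transformation of the arm's strategy. In each stage $s\le r$, the arm uses the noise $\xi_s$ of Appendix A.5, with weight $1$. Meanwhile it privately draws the noises that its original strategy would have used. After stage $r$, it resumes the original strategy with that simulated history. We couple the two runs so that the arm's rewards agree after stage $r$, and mark the deviating run by primes.

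Inequality (13) holds with $1$ in place of the weight. By Lemma 8, the counting bound and (9), except with probability $T^{-4}$,

$$L_s'\ge\mu+A_s\omega_s/160\ge\mu+h_r\quad\text{for all }s\le r,\qquad\text{where }h_r:=A_r\omega_r/320.$$

Assume this, and assume (10) for the original run. We claim that

$$B_s'\ge\min\{B_s,\mu+h_r\}\quad\text{for all }s.\tag{18}$$

For $s\le r$, this follows from $B_s'\ge L_s'$. For $s>r$, the values $L_s$, $U_s$ and $\hat\mu_s$ agree in the two runs. If $\min_{v\le s}L_v'$ is attained after stage $r$, it is at least $\min_{v\le s}L_v$, so $B_s'\ge B_s$. Otherwise $B_s'\ge L_s'\ge\min_{v\le s}L_v'\ge\mu+h_r$. This proves (18).

Put $x_r=\mu-200\omega_{r+1}$ for $0\le r<H$. By (9) and (10), all priorities of the deviating run are at least $x_r$. All priorities of the original run are at least $x_0$.

**The incentive bound.** Let $q=q(r)$ be the last stage with $300A_q^2\omega_q>h_r$. It exists because stage $r$ qualifies, and it depends only on the class. By definition,

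$$\omega_r\le96000\,A_q^2\omega_q/A_r.\tag{19}$$

Suppose that $q<H$. For $s>q$, (10) gives $I_s\le\mu+h_r$, so (18) gives $I_s'\ge I_s$. Lemma 11 applies with $x=x_r$ and $G\le4mn_q$. Accounting for the exceptional events as before, we obtain $\mathbb EW(x_r)\le\eta+5mn_q$. By (15) and (19),

$$\omega_r\,\mathbb EW(x_r)\le\sigma\eta+CmM(n_H)/A_r.\tag{20}$$

If instead $q=H$, then (19) and $W(x_r)\le T$ give, on every sample path,

$$\omega_rW(x_r)\le CT\omega(n_H)/A_r.\tag{21}$$

**Conclusion.** Now let the fixed arm be $i^*$. Every pull has priority $p_t\ge x_0$. If $p_t\ge x_{H-1}$, then $\mu^*-p_t\le200\omega_H$. Otherwise, let $r\ge1$ be the first stage with $p_t<x_r$. Then $p_t\ge x_{r-1}$, so $\mu^*-p_t\le200\omega_r$. Hence

$$\sum_{t:\,i_t\ne i^*}(\mu^*-p_t)^+\le200T\omega(n_H)+200\sum_{r=1}^{H-1}\omega_rW(x_r).$$

Bound the terms with $q(r)=H$ by (21). Bound the remaining terms by the sum of the corresponding terms over all $K$ arms, and apply (20). Since $\sum_r1/A_r\le1$ and $H\le\log_2T$, inequality (14) shows that the expectation of the right-hand side is at most

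$$CT\omega(\tau)+200K\sigma\eta\log_2T.$$

Together with (16), this proves the theorem. □
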